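\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\PrM}{\mathfrak P}
\newcommand{\ett}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Note on the Divergence of Reflected BSDEs in Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

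\begin{abstract}
Perninge solved an infinite horizon reflected backward stochastic differential equation (RBSDE) with stochastic Lipschitz coefficient, obtaining only local integrability of the components $Z$ and $K$. We show that localization is unavoidable: all three integral terms of the equation can diverge almost surely. For drivers that are non-increasing in $y$ we prove integral tests for convergence, and almost sure growth bounds for $K$ and $\int|Z|^2dt$ with the constants $1/2$ and $4/\pi^2$. The tests and constants are optimal for each admissible driver that is independent of $y$ and positively homogeneous in $z$. As an application we consider robust optimal stopping, with drift of linear growth with constant $C_a$ and rewards of polynomial order $q$. We determine which of Perninge's discount functions always make $Z$, respectively $K$, integrable on the whole half-line. For a constant rate $r>qC_a$ the conditions are $r\geq(q+1)C_a$ and $r\geq(q+2)C_a$.
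\end{abstract}

\section{Introduction}
Since the work of Pardoux and Peng \cite{PP}, solutions to backward stochastic differential equations (BSDEs) have mostly been sought among processes that are square integrable up to the horizon. El Karoui \emph{et al.}\ \cite{EK} developed the theory of reflected BSDEs (RBSDEs) in this class. It was carried over to infinite horizon in \cite{CW} and, with reflection, in \cite{HLW}, for deterministic Lipschitz coefficients that satisfy integrability conditions on $[0,\infty)$.

When these conditions are dropped, estimates of $Z$ are typically weighted, as in \cite{BH,BK}, or rest on a BMO condition on the coefficient, as in \cite{BC,DT} and the recent infinite horizon work \cite{CFX}. Building on \cite{EHO}, Perninge \cite{Per} assumed instead that each Girsanov kernel dominated by the coefficient generates a martingale. He solved the RBSDE
\begin{align}\label{rbsde}
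\begin{cases}
Y_t=Y_T+\int_t^Tf(s,Y_s,Z_s)ds-\int_t^TZ_sdW_s+K_T-K_t,\quad 0\leq t\leq T<\infty,\\
Y_T\to0\ \text{ as }T\to\infty,\qquad Y\geq S,\qquad\int_0^\infty(Y_t-S_t)dK_t=0,
\end{cases}
\end{align}
with $Z$ and $K$ locally square integrable. The truncated form was chosen there so that the separate terms need not converge as $T\to\infty$, but whether they can in fact diverge was not examined. We know of no example or criterion elsewhere. The purpose of this note is to determine when the terms diverge, and how fast.

The data in \cite{Per} are controlled by two processes $\bar K^f$ and $\bar K^S$ that vanish at infinity, and we put $\bar K:=2\bar K^f+\bar K^S$. Let $f$ be non-increasing in $y$, with
\begin{align}\label{onesided}
f(t,y,z)\geq f(t,0,0)-\lambda_ty^+-\beta_t|z|,\qquad\text{and set}\qquad\Lambda_t:=\int_0^t(\beta_s^2+2\lambda_s)ds.
\end{align}
One can always take $\lambda$ and $\beta$ to be the two Lipschitz coefficients. We prove that for each $\eps>0$, almost surely,
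\begin{align}\label{rates}
K_T\leq\Big(\frac12+\eps\Big)\int_0^T\bar K_t\,d\Lambda_t+O(1),\qquad\int_0^T|Z_t|^2dt\leq\Big(\frac4{\pi^2}+\eps\Big)\int_0^T\bar K_t^2\,d\Lambda_t+O(1).
\end{align}
We then prove matching lower bounds. Take any admissible driver that is independent of $y$ and positively homogeneous in $z$, with its smallest $\beta$, and any positive, non-increasing $\bar K$. We construct barriers showing that neither constant can be lowered on the event where the corresponding integral diverges. For equations without reflection and with drivers independent of $y$, the best constant for $Z$, in terms of the Lipschitz coefficient, is $1/\pi^2$.

The main application in \cite{Per} is robust optimal stopping of a functional SDE. The Euclidean norm of the drift is at most $C_a(1+\sup_{s\leq t}|x_s|)$, the rewards have polynomial order $q$, and the discount factor $e^{-\rho(t)}$ satisfies $\inf\rho'>qC_a$. For such $\rho$ we show that
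\begin{align*}
Z\in\mcH^2\text{ in every such problem}&\iff\sup_{t\geq0}\big((q+1)C_at-\rho(t)\big)<\infty,\\
K\in\mcS^2\text{ in every such problem}&\iff\sup_{t\geq0}\big((q+2)C_at-\rho(t)\big)<\infty.
\end{align*}
When one of these conditions fails, there is a problem in which the corresponding term diverges almost surely. For linear $\rho$ it can be taken to be a time-homogeneous Markovian problem in the plane.

Section~\ref{sec:prelim} contains the notation and the result of \cite{Per} that we start from. In Section~\ref{sec:rates} we prove \eqref{rates} and its optimality. Section~\ref{sec:app} treats robust optimal stopping.

\section{Preliminaries}\label{sec:prelim}
Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mcF,\Prob)$, with augmented natural filtration $(\mcF_t)_{t\geq0}$. All processes are progressively measurable, and ``a.s.'' refers to $\Prob$. Our notation is as follows:
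\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $x^*_t:=\sup_{s\leq t}|x_s|$. The positive constants $C$ and $c$ may change from line to line.
\item $\mcS^p_\bbQ$ consists of the continuous processes $Y$ with $\E^\bbQ[(Y^*_\infty)^p]<\infty$, and $\mcH^p_\bbQ$ of the processes $Z$ with $\E^\bbQ[(\int_0^\infty|Z_t|^2dt)^{p/2}]<\infty$. We drop the subscript when $\bbQ=\Prob$. The superscript $loc$ indicates localization by stopping times.
\item For a process $L\geq0$, $\mcZ^L$ is the set of $\R^d$-valued processes $\zeta$ with $|\zeta|\leq L$.\footnote{In \cite{Per} this set is defined with c\`adl\`ag kernels, but it is applied to the progressively measurable kernels that come from linearizing the driver.}
\item With $\mcE(\zeta*W)$ the stochastic exponential of $\int\zeta dW$, we set $d\bbQ^\zeta_T:=\mcE(\zeta*W)_Td\Prob$ and $\PrM^L:=\{\bbQ_T^\zeta:\zeta\in\mcZ^L,\,T<\infty\}$.
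\item $\mcS^{2,0,L}$ is the set of continuous processes $Y$ for which $\sup_{\bbQ\in\PrM^L}\E^\bbQ[\sup_{t\geq T}|Y_t|^2]$ is finite at $T=0$ and tends to $0$ as $T\to\infty$. Its non-negative elements form $\mcK^{2,0,L}$.
\end{itemize}
A \emph{solution} to \eqref{rbsde} always means a triple in $\mcS^{2,0,L}\times\mcH^{2,loc}\times\mcS^{2,loc}$, with $K$ non-decreasing and $K_0=0$.

\subsection{Prior results on RBSDEs in infinite horizon}
The following is Assumption 3.1 of \cite{Per} for drivers that are non-increasing in $y$ (the case $\bar L^y=0$ there).

\begin{ass}\label{ass:main}
For some continuous processes $L^y,L\geq0$:
\begin{itemize}
\item[(i)] $\mcE(\zeta*W)$ is a martingale for each $\zeta\in\mcZ^L$.
\item[(ii)] The driver $f$ is non-increasing in $y$ and $|f(t,y',z')-f(t,y,z)|\leq L^y_t|y'-y|+L_t|z'-z|$. Also, $\ett_{[0,T]}f(\cdot,y,z)\in\mcH^2_\bbQ$ for all $T,y,z$ and $\bbQ\in\PrM^L$.
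\item[(iii)] The barrier $S$ is continuous, $\limsup_{t\to\infty}S_t\leq0$, and $S^+\in\mcS^2_\bbQ$ for all $\bbQ\in\PrM^L$.
\item[(iv)] There are $\bar K^f,\bar K^S\in\mcK^{2,0,L}$ such that, for all $t\geq 0$ and $\bbQ\in\PrM^L$,
\begin{align*}
\E^\bbQ\Big[\int_t^\infty|f(s,0,0)|ds\Big|\mcF_t\Big]\leq\bar K^f_t,\qquad\E^\bbQ\Big[\sup_{s\geq t}S_s^+\Big|\mcF_t\Big]\leq\bar K^S_t.
\end{align*}
\end{itemize}
\end{ass}

\begin{thm}[{\cite[Proposition 3.5]{Per}}]\label{thm:per}
Under Assumption~\ref{ass:main}, equation \eqref{rbsde} has exactly one solution.
\end{thm}

We also need a version of the linearization bound in the proof of \cite[Lemma 3.3]{Per}.

\begin{lem}\label{lem:apriori}
Suppose that $L$ satisfies (i) and that $(Y,Z,K)$ is a solution. Let $\eta$ be a bounded stopping time, $\zeta\in\mcZ^L$ and $\varphi\geq0$. If $f(t,Y_t,Z_t)\leq\zeta_tZ_t+\varphi_t$ whenever $Y_t>0$, then
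\begin{align*}
Y_\eta\leq\lim_{T\to\infty}\E^{\bbQ_T^\zeta}\Big[\int_\eta^T\varphi_sds+\sup_{s\in[\eta,T]}S_s^+\Big|\mcF_\eta\Big].
\end{align*}
If instead $f(t,Y_t,Z_t)\geq\zeta_tZ_t-\varphi_t$ whenever $Y_t<0$, then $-Y_\eta\leq\lim_{T\to\infty}\E^{\bbQ^\zeta_T}[\int_\eta^T\varphi_sds|\mcF_\eta]$.
\end{lem}

\noindent\emph{Proof.} Take $T\geq\eta$ and $\tau:=\inf\{s\geq\eta:Y_s\leq S_s^+\}\wedge T$. On $[\eta,\tau]$ the process $K$ is constant and $Y+\int\varphi\, ds$ is a local $\bbQ^\zeta_T$-submartingale. Since $Y^*_\infty$ is $\bbQ_T^\zeta$-integrable, we get the first bound at horizon $T$ with the additional term $\E^{\bbQ^\zeta_T}[|Y_T|\,|\mcF_\eta]$. The measures $\bbQ_T^\zeta$ agree on $\mcF_\eta$ and $Y\in\mcS^{2,0,L}$, so this term tends to zero in probability. For the second bound, use that $-Y+\int\varphi\,ds$ is a local submartingale until $Y$ becomes non-negative.\qed

\section{Rates of divergence for RBSDEs with stochastic Lipschitz coefficient}\label{sec:rates}
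In this section $0\leq\beta\leq L$ and $0\leq\lambda\leq L^y$ are processes for which \eqref{onesided} holds, and $\bar K=2\bar K^f+\bar K^S$.

\subsection{Upper bounds}
Estimating $Z$ through a convex function of $Y$ is a standard device, see \emph{e.g.}\ \cite{Kob}. To reach optimal constants we choose the functions in the spirit of Burkholder's method \cite{Bur}, and make them homogeneous jointly in the solution and its envelope. The next lemma uses only that $\beta,\lambda\geq0$ and $\Lambda_t<\infty$ for all $t$.

\begin{lem}\label{lem:ito}
Let $\hat Y$ and $G$ be c\`adl\`ag processes with $0\leq\hat Y\leq G$ and $G,G_->0$, such that
\begin{align*}
d\hat Y_t=b_tdt+\hat Z_tdW_t-dK_t+dD_t,\qquad dG_t=U_tdW_t+dD'_t,\qquad b\leq\beta|\hat Z|+\lambda\hat Y.
\end{align*}
Here $K$ is continuous and non-decreasing with $K_0=0$, and $D,D'$ have finite variation. Suppose that
\begin{align*}
V:=G^*_\infty+\int_0^\infty\big(|dD_t|+|dD'_t|+\beta_t|U_t|dt\big)+\Big(\int_0^\infty|U_t|^2dt\Big)^{1/2}<\infty\quad\text{a.s.}
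\end{align*}
Then for each $\eps>0$ there is a $\delta>0$ such that
\begin{align*}
\Delta_1&:=\sup_{T\geq0}\Big(K_T+\delta\int_0^T\beta_t|\hat Z_t|dt-\Big(\frac12+\eps\Big)\int_0^TG_t\,d\Lambda_t\Big),\\
\Delta_2&:=\sup_{T\geq0}\Big(\int_0^T|\hat Z_t|^2dt-\Big(\frac4{\pi^2}+\eps\Big)\int_0^TG_t^2\,d\Lambda_t\Big)
\end{align*}
are a.s.\ finite. If $V$ has moments of all orders, then so do $\Delta_1$ and $\Delta_2$.
\end{lem}

\noindent\emph{Proof.} For $j\in\{1,2\}$ and a smooth, non-increasing function $v$ on $[0,1]$, let $F(x,g):=g^jv(x/g)$. On the convex cone $\{0\leq x\leq g,\ g>0\}$ we have $|F|\leq Cg^j$ and $|\nabla F|\leq Cg^{j-1}$. Apply It\^o's formula to $F(\hat Y,G)$. The values at $0$ and $T$, and all terms coming from $D$ and $D'$ (jumps included), are bounded by $CV^j$. Hence
\begin{align}\label{ito}
\int_0^T(-F_x)dK_t+\int_0^T\Psi_tdt\leq CV^j-M_T,\qquad\Psi:=F_xb+\tfrac12\big(F_{xx}|\hat Z|^2+2F_{xg}\hat ZU+F_{gg}|U|^2\big),
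\end{align}
where $M$ is a continuous local martingale with $M_0=0$ and
\begin{align}\label{qv}
\langle M\rangle_T\leq CV^{2j-2}\Big(V^2+\int_0^T|\hat Z_t|^2dt\Big).
\end{align}
Write $y:=\hat Y/G$.

First take $j=1$ and $v(y)=-(1+\delta)\log(y+\delta)$. Then $m:=-F_x=(1+\delta)/(y+\delta)$ is bounded, with $m\geq1$ and $my\leq1+\delta$. Putting $\tilde Z:=\hat Z-yU$, we get
\begin{align*}
\Psi\geq\frac{m^2|\tilde Z|^2}{2(1+\delta)G}-m\beta|\tilde Z|-(1+\delta)\lambda G-C\beta|U|.
\end{align*}
Since $(1+\delta)m\beta|\tilde Z|\leq\frac{m^2|\tilde Z|^2}{2(1+\delta)^2G}+\frac12(1+\delta)^4G\beta^2$, it follows that
\begin{align}\label{psi1}
\Psi\geq\delta\beta|\tilde Z|+\frac cV|\tilde Z|^2-\frac{(1+\delta)^4}2G(\beta^2+2\lambda)-C\beta|U|.
\end{align}
Moreover, $\int_0^T\beta|\hat Z|dt\leq\int_0^T\beta|\tilde Z|dt+V$ and $\int_0^T|\hat Z|^2dt\leq2\int_0^T|\tilde Z|^2dt+2V^2$.

Next take $j=2$ and $v(y)=-2k^{-2}\log\cos(k(1-y))$, where $0<k<\pi/2$. With $u:=\tan(k(1-y))$ we have $F_x=-2uG/k$ and $F_{xx}=2(1+u^2)$, while $F_{xg}$ and $F_{gg}$ are bounded. Also $yu\leq1/k$, because $u\leq\cot(ky)$ for $y>0$. Therefore
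\begin{align}\nonumber
\Psi&\geq(1+u^2-\delta)|\hat Z|^2-\frac{2u}kG\beta|\hat Z|-\frac2{k^2}G^2\lambda-C|U|^2\\
&\geq(1-\delta)|\hat Z|^2-\frac1{k^2}G^2(\beta^2+2\lambda)-C|U|^2.\label{psi2}
\end{align}

Choose $\delta\in(0,\frac12)$ and $k$ so that $(1+\delta)^4\leq1+2\eps$ and $(1-2\delta)^{-1}k^{-2}\leq4/\pi^2+\eps$. Insert \eqref{psi1}, respectively \eqref{psi2}, in \eqref{ito}. Bounding the spare terms $\frac cV\int|\tilde Z|^2dt$ and $\delta\int|\hat Z|^2dt$ from below by means of \eqref{qv}, we obtain in both cases
\begin{align*}
0\leq\Delta_j\leq C(V^j+\xi),\qquad\xi:=\sup_{T\geq0}\big(-M_T-cV^{-j}\langle M\rangle_T\big).
\end{align*}
For a constant $a>0$, the exponential supermartingale gives $\Prob(\sup_T(-M_T-a\langle M\rangle_T)>x)\leq e^{-2ax}$. Thus $\Prob(\xi>x)\leq\Prob(V^j>\sqrt x)+e^{-2c\sqrt x}$, and both claims follow.\qed\\

The process $\bar K$ need not be a semimartingale. We apply the lemma to a smaller envelope that is a supermartingale under every $\bbQ\in\PrM^L$, and this property is what makes $V$ finite.

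\begin{prop}\label{prop:upper}
Under Assumption~\ref{ass:main}, the solution satisfies \eqref{rates} a.s., for each $\eps>0$. Moreover, up to null sets:
\begin{itemize}
\item[a)] On $\{\int_0^\infty\bar K^2d\Lambda<\infty\}$ we have $\int_0^\infty|Z_t|^2dt<\infty$.
\item[b)] On $\{\int_0^\infty\bar Kd\Lambda<\infty\}$ we have $K_\infty+\int_0^\infty(|Z_t|^2+|f(t,Y_t,Z_t)|)dt<\infty$.
\end{itemize}
\end{prop}

\noindent\emph{Proof.} Put $\varphi_t:=|f(t,0,0)|$. Take the essential suprema over $\bbQ\in\PrM^L$ of the two conditional expectations in (iv). The set $\PrM^L$ is stable under pasting and the random variables inside the expectations are non-increasing in $t$. Hence both suprema are supermartingales under every $\bbQ\in\PrM^L$ (see \emph{e.g.}\ \cite{Del}). Their right limits along the rationals, $G^f$ and $G^S$, are c\`adl\`ag and have the same property. By Lemma~\ref{lem:apriori} with $\zeta=\pm LZ/|Z|$ (where $0/0:=0$), and by continuity of $Y$, $\bar K^f$ and $\bar K^S$,
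\begin{align*}
-G^f\leq Y\leq G^f+G^S,\qquad G^f\leq\bar K^f,\qquad G^S\leq\bar K^S.
\end{align*}

For $i\in\{f,S\}$, let $dG^i=U^idW-dD^i$ be the Doob--Meyer decomposition under $\Prob$. As $G^i\geq0$, the variables $\sup_tG_t^i$, $D^i_\infty$ and $\int_0^\infty|U^i_t|^2dt$ are a.s.\ finite. The supermartingale property for the kernel $\zeta=LU^i/|U^i|$ gives $dD^i\geq L|U^i|dt$, so that $\int_0^\infty L_t|U^i_t|dt<\infty$ as well. Since $Y^+\leq Y+G^f$, Lemma~\ref{lem:ito} applies with
\begin{align*}
\hat Y=Y+G^f,\qquad G=2G^f+G^S+e^{-\Lambda},\qquad\hat Z=Z+U^f,\qquad b=-f(\cdot,Y,Z)-\varphi-\beta|U^f|.
\end{align*}
Now $G\leq\bar K+e^{-\Lambda}$, $\int_0^\infty e^{-\Lambda}d\Lambda\leq1$ and $\bar K^*_\infty<\infty$. Together with $|Z|^2\leq(1+\eps)|\hat Z|^2+C|U^f|^2$, this gives \eqref{rates} and a).

On the event in b) the lemma also gives $\int_0^\infty\beta|Z|dt<\infty$. Since $Y^+\leq\bar K$, \eqref{onesided} shows that the negative part of $f(\cdot,Y,Z)$ is integrable. All other terms in \eqref{rbsde} converge, so the positive part is integrable too.\qed

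\subsection{Lower bounds}
\begin{prop}\label{prop:lower}
Let $f(t,y,z)=h(t,z)-\lambda_ty$ and $L$ satisfy (i) and (ii) of Assumption~\ref{ass:main}, with $h$ positively homogeneous in $z$. Let $\beta_t:=\max_{|z|\leq1}(-h(t,z))$, and let $g\in\mcK^{2,0,L}$ be positive and non-increasing. In each of the following cases there is a barrier $0<S\leq g$, so that Assumption~\ref{ass:main} holds with $\bar K^f=0$ and $\bar K=\bar K^S=g$, whose solution has the stated property.
\begin{itemize}
\item[a)] On $\{\int_0^\infty g\,d\Lambda=\infty\}$ we have, a.s.,
\begin{align*}
\lim_{T\to\infty}\frac{K_T}{\int_0^Tg\,d\Lambda}=\frac12.
\end{align*}
If $\lambda=0$, the same solution has $\int_0^\infty|Z_t|^2dt=\infty$ a.s.\ on $\{\int_0^\infty g^2d\Lambda=\infty\}$.
\item[b)] If $\lambda=0$ and $\delta>0$ is given, then on $\{\int_0^\infty g^2d\Lambda=\infty\}$ we have, a.s.,
\begin{align*}
\liminf_{T\to\infty}\frac{\int_0^T|Z_t|^2dt}{\int_0^Tg^2d\Lambda}\geq\frac4{(1+\delta)\pi^2}.
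\end{align*}
\end{itemize}
\end{prop}

\noindent\emph{Proof.} Select a maximizer $e_t$ in the definition of $\beta_t$ in a progressively measurable way. Then $|e_t|=1$ whenever $\beta_t>0$, so $N:=\int\beta e\,dW$ has $\langle N\rangle=\int\beta^2dt$. Let $s:(-\infty,1]\to[0,\infty)$ be Lipschitz and vanish on $(-\infty,0]$. Consider the forward equation, reflected at $1$,
\begin{align}\label{forward}
dy_t=s(y_t)(dN_t+\beta_t^2dt)+y_t(\lambda_tdt-d\log g_t)-d\ell_t,\qquad y_0=1,\quad y\leq1,
\end{align}
where $\ell$ is non-decreasing and increases only on $\{y=1\}$. The Skorokhod map is Lipschitz, so there is a unique strong solution by \cite[Theorem V.7]{Pro}. It stays positive because $s(y)/y$ is bounded. Define
\begin{align*}
Y:=gy,\qquad Z:=g\,s(y)\beta e,\qquad K:=\int_0^\cdot g\,d\ell,\qquad S:=gy^2.
\end{align*}
By homogeneity $h(\cdot,Z)=-\beta|Z|=-g\,s(y)\beta^2$, and therefore $dY=-f(\cdot,Y,Z)dt+ZdW-dK$. Moreover $0<S\leq Y\leq g$, with $Y=S$ on $\{y=1\}$. So $(Y,Z,K)$ is the solution for the barrier $S$.

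Let $j\in\{1,2\}$, and let $w\in C^2((0,1])$ be non-decreasing with $w(1)=0$ and $sw'$ bounded. In It\^o's formula for $g^jw(y)$, the terms $w(y)dg^j$ and $-g^jyw'(y)d\log g$ are non-negative. Dropping them and using $w\leq0$ gives
\begin{align}\label{test}
0\geq\int_0^Tg^j\Big[\big(sw'+\tfrac12s^2w''\big)(y)\beta^2+\lambda yw'(y)\Big]dt-w'(1)\int_0^Tg^jd\ell+\int_0^Tg^j(sw')(y)dN.
\end{align}
The last integral has quadratic variation at most $C\int_0^Tg^jd\Lambda$. By the law of large numbers for continuous local martingales, it is $o(\int_0^Tg^jd\Lambda)$ a.s.\ on $\{\int_0^\infty g^jd\Lambda=\infty\}$.

For a), take $s(y)=y^+$. Then \eqref{forward} has the explicit solution
\begin{align}\label{explicit}
y_t=\exp\Big(J_t-\max_{r\leq t}J_r\Big),\qquad J:=N+\tfrac12\Lambda-\log g.
\end{align}
With $j=1$ and $w=\log y$, \eqref{test} reads $K_T\geq(\frac12-o(1))\int_0^Tg\,d\Lambda$. Proposition~\ref{prop:upper} supplies the opposite inequality. If $\lambda=0$, take $j=2$ and $w=\log y+\frac12(1-y^2)$. Then $w'(1)=0$ and $sw'+\frac12s^2w''=\frac12-\frac32s^2$, so that $\int_0^T|Z|^2dt\geq(\frac13-o(1))\int_0^Tg^2d\Lambda$.

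For b), let
\begin{align}\label{trig}
u(y):=\cot\frac{\pi y}2,\qquad s:=\frac2{\pi\sqrt{u^2+\delta}},\qquad w(y):=\frac8{\pi^2}\log\sin\frac{\pi y}2.
\end{align}
The function $s$ extends smoothly to $[0,1]$ with $s(0)=0$. We have $w'=4u/\pi$, $w'(1)=0$ and $w''=-2(1+u^2)$. Furthermore $sw'=\frac8{\pi^2}u/\sqrt{u^2+\delta}$ is bounded and at least $2u^2s^2$. Hence
\begin{align}\label{gen}
sw'+\tfrac12s^2w''\geq2u^2s^2-(1+u^2)s^2=\frac4{\pi^2}-(1+\delta)s^2,
\end{align}
and \eqref{test} with $j=2$ gives $(1+\delta)\int_0^T|Z|^2dt\geq(4/\pi^2-o(1))\int_0^Tg^2d\Lambda$.\qed

\begin{cor}\label{cor:dich}
Let $f=h$ be as in Proposition~\ref{prop:lower}, with $\lambda=0$. For every barrier satisfying Assumption~\ref{ass:main}, the terms $\int_0^Tf\,dt$, $\int_0^TZdW$ and $K_T$ all converge a.s.\ on $\{\int_0^\infty\beta^2dt<\infty\}$. There is a bounded such barrier for which all three diverge a.s.\ on $\{\int_0^\infty\beta^2dt=\infty\}$.
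\end{cor}

\noindent\emph{Proof.} The first claim follows from Proposition~\ref{prop:upper}. For the second, choose $t_n\uparrow\infty$ with $\Prob(\Lambda_\infty=\infty,\Lambda_{t_n}\leq n^3)\leq2^{-n}$, and a deterministic, continuous, non-increasing $g$ with $g(t_n)=1/n$. By the Borel--Cantelli lemma, $\int_0^\infty g^2d\Lambda=\infty$ a.s.\ on $\{\Lambda_\infty=\infty\}$. On this event the solution in Proposition~\ref{prop:lower}.a) has $K_\infty=\int_0^\infty|Z|^2dt=\infty$, so the stochastic integral diverges. Finally, $-f(\cdot,Z)=\beta|Z|\geq|Z|^2/g(0)$.\qed

\begin{rem}
Let $f=-|z|$ and consider all continuous barriers with $S_t\leq(1+t)^{-\kappa}$, where $\kappa>0$. Then $\int ZdW$ always converges if and only if $\kappa>1/2$, and $K$ always converges if and only if $\kappa>1$.

The coefficient $\beta$ also separates robust from cooperative control. If $h(t,z)$ is the minimum of $z\zeta$ over a compact set of kernels $\zeta$, then $\beta_t$ is the largest norm in that set. If $h(t,z)$ is the maximum, then $\beta_t$ is the distance from $0$ to the convex hull of the set.
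\end{rem}

Divergence also occurs without reflection, at a quarter of the rate.

\begin{prop}\label{prop:plain}
Let Assumption~\ref{ass:main} hold with $f$ independent of $y$, and suppose that $K\equiv0$. Then, for each $\eps>0$,
\begin{align*}
\int_0^T|Z_t|^2dt\leq\Big(\frac1{\pi^2}+\eps\Big)\int_0^T\bar K_t^2L_t^2dt+O(1)\quad\text{a.s.}
\end{align*}
Conversely, let $L$ satisfy (i), with $\ett_{[0,T]}L\in\mcH^2_\bbQ$ for all $T$ and $\bbQ\in\PrM^L$. Let $g>0$ be a deterministic $C^1$ function decreasing to $0$, with $\Prob(\int_0^\infty g^2L^2dt=\infty)>0$. Then $1/\pi^2$ cannot be lowered for data with this $L$ and $\bar K=2g$.
\end{prop}

\noindent\emph{Proof.} In the proof of Proposition~\ref{prop:upper} take $\beta=L$ and $\lambda=0$. Since $|f(\cdot,Z)|\leq L|\hat Z|+\varphi+L|U^f|$, we can move an integrable part of the drift into $D$ and arrange that $|b|\leq L|\hat Z|$. As also $K\equiv0$, the sign of $F_x$ no longer matters in Lemma~\ref{lem:ito}. We may thus use $v(y)=-2k^{-2}\log\cos(k(\frac12-y))$ with any $k<\pi$. Then \eqref{psi2} holds with $u=|\tan(k(\frac12-y))|$, and the bound follows.

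For the converse, consider the functions in \eqref{trig} on $(0,2)$. Both $s$ and $\chi:=\frac\pi2us$ extend smoothly to $[0,2]$, with $s(0)=s(2)=0$ and $|\chi|\leq1$. The solution to
\begin{align*}
dy_t=s(y_t)\big(L_tdW^1_t+\chi(y_t)L_t^2dt\big),\qquad y_0=1,
\end{align*}
therefore stays in $(0,2)$. Take $S=-g$ and $f(t,z)=-g'(t)(y_t-1)-\chi(y_t)L_tz_1$, so that we can set $\bar K^f=g$ and $\bar K^S=0$. The solution is $Y=g(y-1)$, $Z=(g\,s(y)L,0,\ldots,0)$ and $K\equiv0$. Since $\chi sw'=2u^2s^2$, the drift of $w(y)$ equals $L^2$ times the right hand side of \eqref{gen}. The argument for \eqref{test} then gives $(1+\delta)\int_0^T|Z|^2dt\geq(1/\pi^2-o(1))\int_0^T(2g)^2L^2dt$, a.s.\ on the event where the last integral diverges.\qed

\section{Application to robust optimal stopping}\label{sec:app}
We turn to the game in \cite[Section 4]{Per}. One player chooses a stopping time $\tau$ to maximize, and the other a control $\alpha$ with values in a compact set $A$ to minimize, the expectation of
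\begin{align*}
\int_0^\tau e^{-\rho(t)}\phi(t,X,\alpha_t)dt+e^{-\rho(\tau)}\psi(\tau,X).
\end{align*}
The controlled state has drift and volatility
\begin{align*}
a(t,x,\alpha)=\begin{bmatrix}a_1(t,x)\\a_2(t,x,\alpha)\end{bmatrix},\qquad\sigma(t,x)=\begin{bmatrix}\sigma_{1,1}(t,x)&0\\\sigma_{2,1}(t,x)&\sigma_{2,2}(t,x)\end{bmatrix}.
\end{align*}
We fix $C_a>0$, $q\geq0$ and, as in \cite[Assumption 4.4]{Per}, a $C^1$ function $\rho$ with $\rho(0)=0$ and $\inf_t\rho'(t)>qC_a$. By a \emph{problem} we mean a choice of the remaining data that satisfies the following conditions. They are those of \cite[Assumption 4.1]{Per}, imposed along continuous paths, which are the only ones that occur.

\begin{ass}\label{ass:app}
The coefficients are Borel measurable and non-anticipative. The maps $a,\sigma,\psi$ are continuous in $t$, the maps $a,\phi$ are continuous in $\alpha$, and $a_1,\sigma$ are Lipschitz in $x$ for the uniform norm. The inverse $\sigma_{2,2}^{-1}$ exists and is bounded, $|\sigma|$ is bounded by a polynomial in $t$, and
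\begin{align*}
|a(t,x,\alpha)|\leq C_a(1+x_t^*),\qquad|\phi(t,x,\alpha)|+|\psi(t,x)|\leq C(1+x^*_t)^q.
\end{align*}
\end{ass}

Under $\Prob$ the state solves $dX_t=(a_1(t,X),0)dt+\sigma(t,X)dW_t$ with $X_0=x_0$. Put $\breve a_t(\alpha):=(0,\sigma_{2,2}^{-1}(t,X)a_2(t,X,\alpha))$ and $L_t:=\sup_{\alpha\in A}|\breve a_t(\alpha)|$. This $L$ satisfies Assumption~\ref{ass:main}.(i) by the linear growth criterion of Bene\v s \cite{Ben}, see \cite[Lemma 4.2]{Per}. The RBSDE of the problem is \eqref{rbsde} with
\begin{align*}
f(t,y,z)=H^*(t,z):=\min_{\alpha\in A}\big(z\breve a_t(\alpha)+e^{-\rho(t)}\phi(t,X,\alpha)\big),\qquad S_t=e^{-\rho(t)}\psi(t,X).
\end{align*}
Its solvability and its relation to the game are the subject of \cite[Proposition 4.6 and Theorem 4.7]{Per}. Our estimates hold for any solution, and our examples fall under Theorem~\ref{thm:per}.

\subsection{Some preliminary estimates}
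The obvious bound $L_t=O(e^{C_at})$ is too weak at the critical discount. We gain integrability from the fact that $a_1$ and $a_2$ share one growth bound. When $L$ is large, less of that bound is left for $a_1$, and $X$ grows more slowly under $\Prob$.

\begin{lem}\label{lem:theta}
For every problem there is a continuous, non-decreasing process $\Theta\geq1$ such that $\Theta_\infty$ has moments of all orders and
\begin{align}\label{theta}
1+X^*_t\leq e^{C_at}\Theta_t,\qquad\int_0^\infty e^{-2C_at}L_t^2dt\leq C\Theta_\infty^2.
\end{align}
Moreover, any solution satisfies $|Y_t|\leq Ce^{qC_at-\rho(t)}\Theta_t^q$.
\end{lem}

\noindent\emph{Proof.} Let $M:=\int\sigma(t,X)dW_t$ and
\begin{align*}
\bar X_t:=1+|x_0|+\int_0^t|a_1(s,X)|ds+M^*_t,\qquad\Theta_t:=1+|x_0|+\int_0^te^{-C_as}dM^*_s.
\end{align*}
We have $\int_0^\infty e^{-C_as}dM^*_s=C_a\int_0^\infty e^{-C_as}M_s^*ds$, so $\Theta_\infty$ has all moments by the Burkholder--Davis--Gundy and Minkowski inequalities. Furthermore $1+X^*\leq\bar X$, so that $|a_1|\leq C_a\bar X$, and integration by parts gives
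\begin{align}\label{budget}
e^{-C_at}\bar X_t+\int_0^te^{-C_as}\big(C_a\bar X_s-|a_1(s,X)|\big)ds=\Theta_t.
\end{align}
This proves the first bound in \eqref{theta}. Since $|a_1|^2+|a_2|^2\leq C_a^2\bar X^2$ for every $\alpha$,
\begin{align*}
L^2\leq C\big(C_a^2\bar X^2-|a_1|^2\big)\leq C\bar X\big(C_a\bar X-|a_1|\big).
\end{align*}
The second bound now follows by using both terms on the left of \eqref{budget}.

Let $\alpha^*_t$ be a progressively measurable minimizer in $H^*(t,Z_t)$ and put $\zeta_t:=\breve a_t(\alpha_t^*)$. Then
\begin{align*}
|H^*(t,Z_t)-\zeta_tZ_t|+|S_t|\leq\varphi_t:=Ce^{-\rho(t)}(1+X_t^*)^q.
\end{align*}
Under $\bbQ^\zeta_T$ the state has drift $a(\cdot,X,\alpha^*)$ on $[0,T]$. Repeating \eqref{budget} from time $t$, with $a$ in place of $a_1$, gives
\begin{align*}
\sup_{s\in[t,T]}e^{-C_as}(1+X_s^*)\leq\Theta_t+\int_t^Te^{-C_as}d\tilde M^*_s,
\end{align*}
where $\tilde M$ is the $\bbQ_T^\zeta$-martingale part of $X_{\cdot\vee t}-X_t$. As above, the conditional $q$-th moment of the last integral is bounded uniformly in $t$ and $T$. Finally, $e^{qC_as-\rho(s)}\leq e^{qC_at-\rho(t)}e^{-c(s-t)}$ for $s\geq t$, so Lemma~\ref{lem:apriori} yields the bound on $Y$.\qed

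\subsection{A Markovian example}
The barriers in Proposition~\ref{prop:lower} were built from the solution and depend on the whole path. In the next problem the data are elementary functions of the current state. For $c_0\in(0,C_a)$ and $\gamma\in(0,1)$, let $d=2$, $A=[-1,1]$, $x_0=(1,0)$, $\phi=0$ and
\begin{align}\label{markov}
a(x,\alpha)=\begin{bmatrix}c_0x_1\\ \sqrt{C_a^2-c_0^2}\,\alpha x_1\end{bmatrix},\qquad\sigma=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad\psi(x)=|x_1|^q\sin^2\big(|x_1|^\gamma x_2\big).
\end{align}

\begin{prop}\label{prop:markov}
Let $\rho(t)=rt$ with $r>qC_a$. For the problem \eqref{markov} we have $K_\infty=\infty$ a.s.\ if $r<(q+2\gamma)c_0$, and $\int_0^\infty|Z_t|^2dt=\infty$ a.s.\ if $r<(q+2\gamma-1)c_0$.
\end{prop}

\noindent\emph{Proof.} Write $B$ for the second component of $W$, so that $X_t=(e^{c_0t},B_t)$. We have $L_t=\sqrt{C_a^2-c_0^2}\,e^{c_0t}$, and we set
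\begin{align*}
g_t:=e^{(qc_0-r)t},\qquad\nu_t:=e^{\gamma c_0t},\qquad\theta_t:=\nu_tB_t.
\end{align*}
Then $H^*(t,z)=-L_t|z_2|$ and $S=g\sin^2\theta$. Theorem~\ref{thm:per} applies with $\bar K^f=0$ and $\bar K^S=g$, and $0\leq S\leq Y\leq g$ by Lemma~\ref{lem:apriori}. We show that $Y$ must follow the oscillations of $S$, and then count these.

\emph{Step 1.} We claim that there is a $t_0$ such that, for every bounded stopping time $\eta\geq t_0$,
\begin{align}\label{low}
Y_\eta\leq g_\eta/2\quad\text{on}\quad E:=\{\sin\theta_\eta=0,\ |B_\eta|\leq\eta\}.
\end{align}
Let $\chi_t:=\theta_t-\theta_\eta$ and $\tau:=\inf\{t\geq\eta:|\chi_t|=1/2\}$. Define
\begin{align*}
\zeta_t:=\big(0,\,-\gamma c_0B_t-L_t\chi_t\big)\ett_E\ett_{[\eta,\tau)}(t).
\end{align*}
On $E$ and for $t\in[\eta,\tau)$ we have $|B_t|\leq(|\theta_\eta|+\frac12)/\nu_t\leq t+1$. Hence $\zeta\in\mcZ^L$ if $t_0$ is large, and then $H^*(t,z)\leq\zeta_tz$. Under $\bbQ_T^\zeta$, on $E$ and until $\tau\wedge T$,
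\begin{align*}
d\chi_t=-\nu_tL_t\chi_tdt+\nu_tdB^\zeta_t,
\end{align*}
where $B^\zeta$ is a Brownian motion. For an integer $m\geq1$, the drift of $\chi^{2m}$ is
\begin{align*}
-2m\nu L\chi^{2m}+m(2m-1)\nu^2\chi^{2m-2}\leq C_m\nu^2(\nu/L)^{m-1},
\end{align*}
since the left hand side is positive only when $\chi^2\leq m\nu/L$. As $\gamma<1$, we can fix $m$ so that this bound is integrable on $[0,\infty)$. For $t_0$ large we get, on $E$ and for all $T\geq\eta$,
\begin{align*}
\bbQ^\zeta_T(\tau\leq T|\mcF_\eta)\leq4^mC_m\int_{t_0}^\infty\nu_t^2(\nu_t/L_t)^{m-1}dt\leq\frac14.
\end{align*}
On $E$ we have $S\leq g_\eta/4$ on $[\eta,\tau)$ and $S\leq g_\eta$ afterwards. Lemma~\ref{lem:apriori} with $\varphi=0$ now gives \eqref{low}.

\emph{Step 2.} Let $U_n$ be the number of upcrossings of $\sin^2\theta$ from $0$ to $1$ within $[n,n+1]$. Divide this interval into $k_n:=\lfloor\nu_n^2\rfloor$ equal parts, and call a part \emph{good} if the increment of $B$ over it is at least $7k_n^{-1/2}$. The number of good parts is binomial, with a success probability that does not depend on $n$. By Chebyshev's inequality and the Borel--Cantelli lemma, it is a.s.\ at least $ck_n$ for all large $n$.

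Almost surely, $|B_t|\leq t$ for all large $t$. For large $n$, the increment of $\theta$ over a good part is then at least $7-(n+1)c_0\nu_{n+1}/k_n\geq2\pi$, so the part contains an upcrossing. Thus $U_n\geq c\nu_n^2$ for all large $n$, a.s.

Let $\Pi$ be the predictable process that, on each $(n,n+1]$, starts at $0$, switches to $1$ when $\sin^2\theta$ hits $0$, and switches back when $\sin^2\theta$ hits $1$. By \eqref{low} and $Y\geq S$, for large $n$ a completed upcrossing $[\eta,\eta']$ has
\begin{align*}
Y_{\eta'}-Y_\eta\geq g_{\eta'}-\tfrac12g_\eta\geq\tfrac12g_{n+1}-(g_\eta-g_{\eta'}).
\end{align*}
An unfinished upcrossing contributes at least $-g_n$. Hence, a.s.\ for all large $n$,
\begin{align}\label{gain}
cg_n\nu_n^2\leq\tfrac12g_{n+1}U_n-2g_n\leq\int_n^{n+1}\Pi\,dY\leq\int_n^{n+1}|H^*(t,Z_t)|dt+\int_n^{n+1}\Pi Z\,dW.
\end{align}

\emph{Step 3.} On $\{\int_0^\infty|Z|^2dt<\infty\}$, the last integral in \eqref{gain} tends to zero a.s. The one before it is $o(L_n)$ by the Cauchy--Schwarz inequality. If $r<(q+2\gamma-1)c_0$, then $g_n\nu_n^2/L_n\to\infty$, so this event is null.

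On $\{K_\infty<\infty\}$, the process $Y+K=Y_0+\int|H^*(t,Z_t)|dt+\int ZdW$ is bounded. The local martingale is then bounded above, and so it converges a.s. Consequently $\int_0^\infty(|Z_t|^2+|H^*(t,Z_t)|)dt<\infty$, and the right hand side of \eqref{gain} tends to zero. If $r<(q+2\gamma)c_0$, then $g_n\nu_n^2\to\infty$, so this event is null as well.\qed

\subsection{The critical discount}
We can now determine exactly when the conclusion $(Z,K)\in\mcH^{2,loc}\times\mcS^{2,loc}$ in \cite[Proposition 4.6]{Per} can be made global.

\begin{thm}\label{thm:main}
Let $C_a>0$, $q\geq0$, and let $\rho\in C^1$ satisfy $\rho(0)=0$ and $\inf_t\rho'(t)>qC_a$.
\begin{itemize}
\item[a)] If $(q+1)C_at-\rho(t)$ is bounded above, then in every problem any solution has $Z\in\mcH^p$ for all $p\geq1$. Otherwise there is a problem with $d=2$ whose solution has $\int_0^\infty|Z_t|^2dt=\infty$ a.s.
\item[b)] If $(q+2)C_at-\rho(t)$ is bounded above, then in every problem any solution has $K\in\mcS^p$ and $\int_0^\infty|H^*(t,Z_t)|dt\in L^p(\Prob)$ for all $p\geq1$. Otherwise there is a problem with $d=2$ whose solution has $K_\infty=\infty$ a.s.
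\end{itemize}
For $\rho(t)=rt$ the two conditions are $r\geq(q+1)C_a$ and $r\geq(q+2)C_a$, and the counterexamples can be taken of the form \eqref{markov}.
\end{thm}

\noindent\emph{Proof.} Put $m_j(t):=e^{(q+j)C_at-\rho(t)}$ for $j=0,1,2$. By Lemma~\ref{lem:theta} we have $|Y|\leq G/2$, where $G:=Cm_0\Theta^q$. Both the total variation of $G$ and $\int_0^\infty|H^*(t,0)|dt$ are at most $C\Theta_\infty^q$. Lemma~\ref{lem:ito} therefore applies to $\hat Y=Y+G/2$, with $\hat Z=Z$, $U=0$, $\beta=L$, $\lambda=0$ and $V\leq C\Theta^q_\infty$. By \eqref{theta},
\begin{align*}
\int_0^\infty G_t^2L_t^2dt\leq C\Theta_\infty^{2q+2}\sup_tm_1(t)^2,\qquad\int_0^\infty G_tL_t^2dt\leq C\Theta_\infty^{q+2}\sup_tm_2(t).
\end{align*}
The variables $\Delta_1$, $\Delta_2$ and $\Theta_\infty$ have all moments, and $|H^*(t,Z_t)|\leq|H^*(t,0)|+L_t|Z_t|$. The positive statements in a) and b) follow.

Conversely, suppose that $m_j$ is unbounded, where $j\in\{1,2\}$. Choose $t_1\geq1$ and $t_{n+1}\geq t_n+1$ with $m_j(t_n)\geq4^n$. Since $\rho$ is increasing, $m_j\geq c4^n$ on $[t_n-1,t_n]$. Let $\chi:\R\to[0,1]$ be smooth, not identically zero and supported in $[0,1]$, and put $\kappa(t):=\sum_{n\geq1}2^{-n}\chi(t_n-t)$. Then $0\leq\kappa\leq1/2$ and
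\begin{align}\label{bumps}
\int_0^\infty\kappa^2dt<\infty,\qquad\int_0^\infty\kappa^2m_j\,dt=\int_0^\infty\kappa^2m_j^2\,dt=\infty.
\end{align}
Keep $d$, $A$, $x_0$, $\phi$ and $\sigma$ as in \eqref{markov}, and take
\begin{align*}
a(t,x,\alpha)=C_ax_1(t)\begin{bmatrix}\sqrt{1-\kappa(t)^2}\\ \kappa(t)\alpha\end{bmatrix}.
\end{align*}
The first component $X^1$ of the state is deterministic, and $ce^{C_at}\leq X^1_t\leq e^{C_at}$ by the first part of \eqref{bumps}. The driver is $-L_t|z_2|$, where $L=C_a\kappa X^1$ is deterministic and $C^1$. The function $g:=e^{-\rho}(X^1)^q$ decreases to zero, and
\begin{align*}
g^2L^2\geq c\kappa^2m_1^2,\qquad gL^2\geq c\kappa^2m_2.
\end{align*}

Apply Proposition~\ref{prop:lower}.a) with $\beta=L$, $\lambda=0$ and $e=(0,1)$. With $B$ the second component of $X$, integration by parts gives $N_t=L_tB_t-\int_0^tL'_sB_sds$. Hence \eqref{explicit} defines a non-anticipative functional $y(t,x)\in(0,1]$ that is continuous in time and in the path. The reward $\psi(t,x):=|x_1(t)|^qy(t,x)^2$ satisfies Assumption~\ref{ass:app} and produces the barrier $S=gy^2$ of that proposition. By \eqref{bumps}, we conclude that $\int_0^\infty|Z_t|^2dt=\infty$ a.s.\ if $j=1$, and that $K_\infty=\infty$ a.s.\ if $j=2$.

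Finally, let $\rho(t)=rt$ with $r<(q+j)C_a$. Then the corresponding condition in Proposition~\ref{prop:markov} holds once $c_0$ is close enough to $C_a$ and $\gamma$ is close enough to $1$.\qed

\end{document}
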